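# Pointwise Consistency Training Is Provably Weaker than Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistency model can be trained by matching its outputs at adjacent noise levels sample by sample, as in practice, or in Wasserstein distance, as in the statistical theory of Dou, Chen, Wang and Yang. We prove that the two objectives differ in what they can learn. We construct data in $\mathbb R^d$ that are generated exactly by an invertible one-hidden-layer network with dimension-free bi-Lipschitz constants. The Wasserstein objective learns these data to any fixed per-coordinate accuracy with a dimension-free Lipschitz budget. The pointwise objective collapses unless the budget is of order $d$, even with infinite data. Stop-gradient training also fails. For any architecture with a trainable skip coefficient and output scale, every stationary point has Wasserstein error $\Omega(\sqrt d)$ or average Jacobian norm $\Omega(d)$. In the architecture that generated the data, with bounded weights, this forces exponential width. The proof identifies a correlation between sample and input noise that pointwise training retains regardless of approximation error.

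## 1 Introduction

Diffusion models generate a sample by integrating a differential equation, at the cost of many network evaluations. Two families of methods reduce this cost to one evaluation. Pointwise methods, such as consistency models [SDCS23] and rectified flow [LGL23], prescribe an output for each noise input. Distributional methods [YGZ+24, ZES25] only constrain the law of the output.

Dou, Chen, Wang and Yang [DCWY24] connected the two families. They replaced the pointwise consistency loss by a sum of Wasserstein distances and derived statistical rates over the class of $R$-Lipschitz models. They regard the change of metric as a relaxation whose analysis also covers the practical loss. Their Assumption 4.3 places the probability flow solver inside the model class.

That assumption asks for more than generation requires. A user wants some simple generator of the data, and the flow map is only one generator among many. This leads to the following question:

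> *If a simple one-step generator of the data exists, does consistency training find one? Does the answer depend on the metric in the loss?*

The answer is yes for the Wasserstein loss and no for the pointwise loss. Our contributions are as follows.

- We show that every stationary point of stop-gradient training correlates its output with its input noise (Lemma 3.1). This holds under both distillation and isolation, however poorly the model fits its targets.
- We construct data with an $O(1)$-bi-Lipschitz generator for which every accurate generator with this correlation has average Jacobian norm $\Omega(d)$ (Theorem 4.1). Smoother models also explain almost none of the variance of the probability flow map or of the optimal transport map. The order $d$ is optimal for the latter.
- We prove that the Wasserstein estimator of [DCWY24] succeeds whenever some Lipschitz generator exists, with no regularity assumption on the flow map (Theorem 4.2).

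### 1.1 Related Work

**Theory of Consistency Models.** The guarantees in [LCF23, LHW24, DCWY24] assume a Lipschitz consistency function. Those in [CZOS25] remove this assumption but require a small consistency loss. The sequential regression form of stop-gradient training is taken from [LHW24]. Shen et al. [SGW+26] identify the true flow map as the stationary point of stop-gradient objectives in function space, whereas our concern is a class that cannot represent it. Li et al. [LJTB26] note that distributional losses leave the pairing of noise and data free, and study which pairing students choose. We show that this freedom can be necessary.

**Regularity of Generators.** The flow map is Lipschitz for strongly log-concave targets and for various perturbations of them [KM12, FMS24, Ste26]. Lower bounds for multimodal targets [SDDD22] apply to every generator, so they cannot distinguish training objectives. Codebook distributions produce large score Jacobians along sampling trajectories [GJ26], but well-separated codebooks have no smooth generator either. Optimal maps onto nonconvex domains can be discontinuous [Caf92]. Our lower bound rules out even a coarse approximation on average.

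**Phase Transitions.** First-order transitions in denoising were identified as an obstacle to diffusion sampling in [GDKZ24]. Montanari and Vu [MV25] give evidence that a distribution can be easy to sample while its diffusion drift is computationally intractable. Our result is unconditional, and it concerns the regularity of the trained one-step model. Our example realizes the threshold effect of nonlinear modulation [Sha49] with random Fourier features [RR07]. Deducing instability from the clustering of high-energy solutions is the idea behind the overlap gap method [Gam21]. We combine it with small-set isoperimetry to reach the sharp order.

**Notation.** We write $\gamma$ for the standard Gaussian law on $\mathbb R^d$, $Z\sim\gamma$, $|\cdot|$ for the Euclidean norm, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. The law of $g(Z)$ is $g_\sharp\gamma$. The *alignment* of $g:\mathbb R^d\to\mathbb R^d$ and its *average Jacobian norm* are
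$$\mathcal A(g)=\mathbb E\langle g(Z),Z\rangle,\qquad \mathcal J(g)=\mathbb E\|\nabla g(Z)\|_{\rm op}\le \mathrm{Lip}(g).$$
Whenever $\mathcal J(g)$ appears, $g$ is assumed locally Lipschitz. The letters $c,C$ denote positive universal constants, and subscripts indicate dependence on parameters.

## 2 Diffusion Model Preliminary

Let $X\sim p$ have a Gaussian tail and satisfy $\mathbb E|X|^2=d$. A Wasserstein error of order $\sqrt d$ is then a constant error per coordinate.

Fix noise levels $0<\sigma_0<\dots<\sigma_N=1$, and set $\alpha_k=(1-\sigma_k^2)^{1/2}$ and $\lambda_k=\alpha_k/\sigma_k$. The variance preserving forward process has marginals
$$p_k=\mathrm{Law}(\alpha_kX+\sigma_kZ),$$
with $Z$ independent of $X$. Level $0$ is the early stopping level. The last level is pure noise, so $p_N=\gamma$ and $\lambda_N=0$.

Dividing by the noise level gives the observation $\lambda X+Z$. Define the optimal denoiser and its norm by
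$$D_\lambda(u)=\mathbb E[X\mid \lambda X+Z=u],\qquad \rho(\lambda)=\|D_\lambda(\lambda X+Z)\|_2\le\sqrt d .$$
The function $\rho$ is nondecreasing, because a weaker observation can be simulated from a stronger one.

In these coordinates the probability flow ODE is
$$\frac{\mathrm du_\lambda}{\mathrm d\lambda}=D_\lambda(u_\lambda),\qquad u_0=Z. \tag{2.1}$$
The field is smooth and $\rho$ is bounded. Hence solutions exist almost surely, and $u_\lambda$ has the law of $\lambda X+Z$ [AGS08, Proposition 8.1.8]. The *flow map* $F(Z)=\sigma_0u_{\lambda_0}$ pushes $\gamma$ to $p_0$.

## 3 Pointwise Consistency Aligns Samples with Noise

A consistency model is a sequence $f=(f_0,\dots,f_N)$ with $f_0=\mathrm{id}$ and $f_k\in L^2(p_k;\mathbb R^d)$. It generates the sample $f_N(Z)$. For $R\ge1$, the class $\mathrm{Lip}(R)$ consists of the models whose maps are all $R$-Lipschitz.

**Distillation and Isolation.** Pointwise training uses coupled inputs $x_k\sim p_k$. Distillation with an exact teacher takes $x_k=\sigma_ku_{\lambda_k}$ along (2.1). Isolation takes $x_k=\alpha_kX+\sigma_kZ$, with the same $(X,Z)$ at all levels.

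**Wasserstein and Pointwise Objectives.** Let $\hat p$ be the empirical law of $n$ independent samples, with noised marginals $\hat p_k$. The isolation objective of [DCWY24] is
$$\mathcal L_{\rm W}(f)=\sum_{k=1}^N W_1\big((f_k)_\sharp\hat p_k,\ (f_{k-1})_\sharp\hat p_{k-1}\big).$$
We give its pointwise counterpart infinite data and an exact teacher. With the distillation inputs, it is
$$\mathcal L_{\rm pt}(f)=\sum_{k=1}^N\|f_k(x_k)-f_{k-1}(x_{k-1})\|_2 .$$

**Stop-Gradient Training.** In practice the target $f_{k-1}$ is frozen when $f_k$ is updated. With either choice of inputs, the squared loss at level $k$ is
$$\ell_k(h)=\mathbb E|h(x_k)-f_{k-1}(x_{k-1})|^2 .$$

**Definition 3.1.** A model $f$ is *stationary* if, for each $k\ge1$, the function
$$(s,t)\mapsto\ell_k(sf_k+t\,\mathrm{id}),\qquad (s,t)\in[0,1]\times\mathbb R,$$
is minimized at $(1,0)$.

This function is a convex quadratic. The definition therefore holds at every first-order stationary point of any architecture with a trainable output scale and skip coefficient at each level. It also holds for sequential least squares over $\{t\,\mathrm{id}+h:\ t\in\mathbb R,\ \mathrm{Lip}(h)\le R\}$. It does not require the loss to be small.

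**Lemma 3.1 (Alignment).** *Under distillation or isolation, every stationary model satisfies $\|f_N(Z)\|_2\le\sqrt d$ and*
$$\mathcal A(f_N)\ \ge\ \sqrt d\sum_{k=1}^N(\lambda_{k-1}-\lambda_k)\big(\sqrt d-\rho(\lambda_{k-1})\big)\ \ge\ \max_k\ \lambda_k\sqrt d\,\big(\sqrt d-\rho(\lambda_k)\big).$$

*Proof.* See Appendix A. ∎

Thus a signal level at which denoising is still impossible forces the trained generator to correlate with its input. For $p=\gamma$, the first lower bound tends to the exact value $d$ as the grid is refined and $\sigma_0\to0$. The Wasserstein objective imposes no such constraint, since replacing $f_N(z)$ by $f_N(-z)$ leaves it unchanged.

## 4 Statistical Separation of Consistency Objectives

Our data are generated by a network of the form
$$z\mapsto Bz+\sum_{j}a_j\cos(\langle w_j,z\rangle+b_j),\qquad B\in\mathbb R^{d\times d},\quad a_j,w_j\in\mathbb R^d,\quad b_j\in\mathbb R. \tag{4.1}$$

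**Theorem 4.1 (Main Theorem 1: Pointwise Training).** *For every $\delta\in(0,1/4]$ there are $c_\delta,C_\delta>0$ with the following property. For every $d\ge C_\delta$ there is a bijection $G$ of the form (4.1), with at most $d$ units and*
$$|a_j|\le2,\qquad |w_j|,\ \mathrm{Lip}(G),\ \mathrm{Lip}(G^{-1})\le C_\delta,$$
*such that $p=G_\sharp\gamma$ has $\mathbb E|X|^2=d$ and satisfies (a)–(c).*

*(a) Stop-gradient training fails. Suppose the grid $\{\lambda_k\}$ meets $[\lambda,2\lambda]$ for every $\lambda\in[c_\delta,1]$. Under distillation or isolation, every stationary model with $\mathcal J(f_N)\le c_\delta d$ has*
$$W_1\big((f_N)_\sharp\gamma,p\big)\ge c_\delta\sqrt d .$$

*(b) Low-cost pairings cannot be fitted. Suppose $\sigma_0\le c_\delta$. Let $(Z,Y)$ be any coupling of $\gamma$ and $p_0$ with $\mathbb E|Y-Z|^2\le\mathbb E|F(Z)-Z|^2$. Every $g$ with $\mathcal J(g)\le c_\delta d$ has*
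$$\mathbb E|g(Z)-Y|^2\ge(1-\delta^2)\,d .$$

*(c) The pointwise minimizer collapses. Suppose $\sigma_0\le c_\delta$ and $1\le R\le c_\delta d$. Every minimizer of $\mathcal L_{\rm pt}$ over $\mathrm{Lip}(R)$ has*
$$\|f_N(Z)\|_2\le\delta\sqrt d,\qquad W_1\big((f_N)_\sharp\gamma,p\big)\ge(1-2\delta)\sqrt d .$$

In (b), the zero function already achieves error $d$. The statement covers the flow map and the optimal transport map. It also covers the iterates of rectification applied to the flow coupling, since rectification does not increase transport cost [LGL23].

**Theorem 4.2 (Main Theorem 2: Wasserstein Training).** *Let $d\ge3$, let $p$ be any law with $\mathbb E|X|^2\le d$, and let $G:\mathbb R^d\to\mathbb R^d$ be any $L$-Lipschitz map. Suppose $R\ge\max(1,L)$ and $\sigma_0\le L/R$. On every grid, a minimizer $\hat f$ of $\mathcal L_{\rm W}$ over $\mathrm{Lip}(R)$, or over any larger class of models, satisfies*
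$$\mathbb E\,W_1\big((\hat f_N)_\sharp\gamma,p\big)\le W_1(G_\sharp\gamma,p)+\frac{6L\sqrt d}{R}+C\sqrt d\,n^{-1/d}.$$

The three terms are the error of the reference generator, the cost of the Lipschitz budget, and the sampling error.

**Remark 4.1.** Take the data of Theorem 4.1, with $R=C_\delta/\epsilon$ for a fixed $\epsilon\in(0,1)$, and with $\sigma_0\le\min(\epsilon,c_\delta)$. As $n\to\infty$, Wasserstein training has error at most $6\epsilon\sqrt d$. For large $d$, pointwise minimization over the same class has error at least $(1-2\delta)\sqrt d$.

Sequential least squares over $\{t\,\mathrm{id}+h:\mathrm{Lip}(h)\le R\}$ also fails, by part (a). Indeed, Lemma 3.1 and the Gaussian Poincaré inequality give $|t|\le R+1$ at the last level, so $\mathcal J(f_N)\le2R+1$.

**Remark 4.2 (The order $d$ is sharp).** For any target with second moment at most $d$, let $T$ be the Brenier map from $\gamma$, and let $g_s$ be its Ornstein–Uhlenbeck smoothing. Then $g_s\to T$ in $L^2(\gamma)$ as $s\to0$, and $\nabla g_s\succeq0$. Gaussian integration by parts gives
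$$\mathcal J(g_s)\le\mathbb E\,\mathrm{tr}\,\nabla g_s(Z)=\mathcal A(g_s)\le d .$$
So part (b) becomes false if $c_\delta d$ is replaced by $d$. In this sense, optimal transport onto a bi-Lipschitz image of a Gaussian can be as rough as optimal transport onto any distribution.

Within the architecture that generated the data, the gap is exponential.

**Corollary 4.1.** *There is $c'_\delta>0$ such that the following holds for large $d$ in the setting of Theorem 4.1(a). Suppose a stationary model has $W_1((f_N)_\sharp\gamma,p)<c_\delta\sqrt d$, and $f_N$ has the form (4.1) with all $|w_j|\le c'_\delta\sqrt d$. Then*
$$\sum_j|a_j|\ge e^{c'_\delta d}.$$

With polynomially bounded outer weights, the student therefore needs exponentially many units. The generator $G$ has at most $d$. Theorem 4.2 and Corollary 4.1 are proved in Appendix C.

## 5 Proof for Pointwise Training

### 5.1 Technical Overview

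The data lie near a surface that is folded so often that most pairs of its points are almost orthogonal. At high noise the surface behaves like a code, and denoising is impossible. Lemma 3.1 then forces a large alignment.

The generator $G$ moves continuously along the surface. An aligned generator must instead select a point that correlates with the noise. We show that these points form small, mutually almost orthogonal clusters. Each cluster is eligible only on a set of exponentially small Gaussian measure. Such sets have large boundaries relative to their mass, so the generator must switch between clusters very often.

Throughout this section, $0<\eta\le2^{-11}$, and $H$ is sufficiently large in terms of $\eta$.

### 5.2 A Smooth Distribution That Resembles a Code

**Definition 5.1.** Given unit vectors $(v_i)_{i\in I}$, call $i$ and $j$ *adjacent* if $\langle v_i,v_j\rangle>\eta$. The family is an *$(\eta,H)$-code* if $|I|\le e^H$ and each index is adjacent to at most $e^{\eta H}$ indices, itself included.

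A law $p$ with $\mathbb E|X|^2=d$ is *$(\eta,H)$-code-like* if $H\le d$ and $X$ can be coupled with a random index $J$ of such a code so that
$$\max_i\mathbb P(J=i)\le e^{-(1-\eta)H},\qquad \|X-\sqrt d\,v_J\|_2\le\eta\sqrt H. \tag{5.1}$$

**Lemma 5.1.** *For all $d\ge C_\eta$ there is a network $G$ with the bounds in Theorem 4.1, with constants depending only on $\eta$, such that $G_\sharp\gamma$ is $(\eta,H)$-code-like for some $H\in[\eta^2d/256,\ \eta^2d/128]$.*

*Proof.* See Appendix B.1. ∎

**Lemma 5.2.** *If $p$ is $(\eta,H)$-code-like, then $\rho(\lambda)\le3\sqrt{\eta d}$ for all*
$$0\le\lambda\le\lambda_*:=(1-4\sqrt\eta)\sqrt{2H/d}.$$

*Proof.* See Appendix B.2. ∎

### 5.3 Aligned Generators Are Rough

**Lemma 5.3.** *Let $(v_i)$ be an $(\eta,H)$-code, and let $J$ be a random index coupled arbitrarily with $Z$. Let $g$ take values in the unit ball. For $\sqrt{8\eta}\le\beta\le1$,*
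$$\mathbb P\Big(\langle Z,v_J\rangle\ge\tfrac14\sqrt H,\ \ \langle g(Z),v_J\rangle\ge\beta\Big)\le\frac{C}{\beta^3}\cdot\frac{\mathcal J(g)+1}{\sqrt H}.$$

*Proof.* See Appendix B.3. ∎

### 5.4 Proof of Main Theorem 1

Set $\beta=\delta^2/16$ and $\eta=\beta^4/8$, and take $G$ and $H$ from Lemma 5.1. Note that $\sqrt{dH}\ge\eta d/16$. Let $\Pi$ be the projection onto the unit ball.

For any index $J$ coupled with $Z$, write $E=\{\langle Z,v_J\rangle\ge\sqrt H/4\}$. Integrating a union bound gives $\mathbb E(\max_i\langle Z,v_i\rangle-\sqrt{2H})_+\le1$. Hence
$$\mathbb E\langle Z,v_J\rangle\le\tfrac14\sqrt H+\big(\sqrt2-\tfrac14\big)\sqrt H\;\mathbb P(E)+1. \tag{5.2}$$

**Part (a).** We have $\eta/16\le\lambda_*\le1$. If $c_\delta\le\eta/32$, the grid therefore meets $[\lambda_*/2,\lambda_*]$. For $g=f_N$, Lemmas 3.1 and 5.2 give
$$\|g(Z)\|_2\le\sqrt d,\qquad \mathcal A(g)\ge\tfrac12(1-7\sqrt\eta)\sqrt{2dH}\ge\tfrac12\sqrt{dH}.$$

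Suppose $W_1(g_\sharp\gamma,p)\le\sqrt H/100$. By gluing couplings, choose $(Z,X,J)$ so that (5.1) holds and $\mathbb E|g(Z)-X|\le\sqrt H/100$. Since $\|(|Z|-\sqrt d)_+\|_2\le1$ and $\|g(Z)-X\|_2\le2\sqrt d$,
$$\mathbb E\big[|g(Z)-X|\,|Z|\big]\le\sqrt d\,\big(\sqrt H/100+2\big).$$
It follows that
$$\mathbb E\langle Z,v_J\rangle\ge\big(\tfrac12-\tfrac1{100}-\eta\big)\sqrt H-2\ge0.45\sqrt H,$$
and (5.2) gives $\mathbb P(E)\ge1/8$.

Put $\bar g=\Pi(g/\sqrt d)$. Then $\mathbb E|\bar g(Z)-v_J|\le1/50$, so $\langle\bar g(Z),v_J\rangle\ge1/2$ with probability at least $24/25$. Lemma 5.3 yields
$$\frac18-\frac1{25}\le C\,\frac{\mathcal J(g)/\sqrt d+1}{\sqrt H}.$$
Thus $\mathcal J(g)\ge c\sqrt{dH}$. This proves (a) for small enough $c_\delta$.

**Part (b).** Take $c_\delta\le\eta^2/32$, so that $\lambda_0>\lambda_*$. On the grid $(\lambda_0,\lambda_*,0)$, the exact consistency functions have zero distillation loss and are therefore stationary. Since $Y$ and $F(Z)$ have the same law, the cost assumption and Lemmas 3.1 and 5.2 give
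$$\mathbb E\langle Z,Y\rangle\ge\mathcal A(F)\ge(1-7\sqrt\eta)\sqrt{2dH}.$$

We have $W_2(p_0,p)\le2\sigma_0\sqrt d\le\eta\sqrt H$. So we can couple $J$ with $(Z,Y)$ such that $\|Y-\sqrt d\,v_J\|_2\le2\eta\sqrt H$. Then $\mathbb E\langle Z,v_J\rangle\ge(1-9\sqrt\eta)\sqrt{2H}$, and (5.2) implies
$$\mathbb P(E^c)\le12\sqrt\eta\le5\beta^2 .$$

If $\|g(Z)\|_2>2\sqrt d$, the claim follows from the triangle inequality. Otherwise, put
$$\bar g=\Pi(\beta g/\sqrt d),\qquad E'=\{\langle g(Z),v_J\rangle\ge\beta\sqrt d\}.$$
The event $|g(Z)|>\sqrt d/\beta$ has probability at most $4\beta^2$. Outside it, $E'$ implies $\langle\bar g(Z),v_J\rangle\ge\beta^2=\sqrt{8\eta}$. By Lemma 5.3,
$$\mathbb P(E')\le9\beta^2+C\beta^{-6}\,\frac{\mathcal J(g)/\sqrt d+1}{\sqrt H}\le10\beta^2,$$
provided $c_\delta$ is small and $d$ is large. Cauchy–Schwarz now gives
$$\mathbb E\langle g(Z),Y\rangle\le\big(4\eta+\beta+2\sqrt{10}\,\beta\big)d\le8\beta d.$$
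Consequently,
$$\mathbb E|g(Z)-Y|^2\ge(1-\delta^2)d+\|g(Z)\|_2^2. \tag{5.3}$$

**Part (c).** The model with $f_k=0$ for all $k\ge1$ has loss $\sqrt d$. By telescoping, a minimizer satisfies
$$\|f_N(Z)-F(Z)\|_2\le\mathcal L_{\rm pt}(f)\le\sqrt d.$$
In particular $\|f_N(Z)\|_2\le2\sqrt d$, so (5.3) applies with $Y=F(Z)$ and gives $\|f_N(Z)\|_2\le\delta\sqrt d$. Testing against the $1$-Lipschitz function $|\cdot|$,
$$W_1\big((f_N)_\sharp\gamma,p\big)\ge\mathbb E|X|-\delta\sqrt d\ge(1-\eta-\delta)\sqrt d\ge(1-2\delta)\sqrt d.\qquad∎$$

## 6 Conclusion

The metric in the consistency loss determines which distributions a smooth model can learn. The Wasserstein objective can use any Lipschitz generator of the data. Pointwise training ties the sample to its noise, and this can raise the required Lipschitz constant from $O(1)$ to $\Omega(d)$.

The separation concerns bias, and we do not claim that Wasserstein training is computationally efficient. It is asymptotic in $d$, and the constants are very large. Part (a) uses the squared loss and a trainable skip coefficient and output scale. Other pointwise losses, and multistep sampling with fresh noise, remain open.

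## Appendix A: Proof of Lemma 3.1

Write $y_k=f_k(x_k)$ and $U_k=x_k/\sigma_k$. The first-order conditions in Definition 3.1 are
$$\mathbb E\langle y_k-y_{k-1},U_k\rangle=0,\qquad \mathbb E\langle y_k-y_{k-1},y_k\rangle\le0 .$$
The second condition and Cauchy–Schwarz give $\|y_k\|_2\le\|y_{k-1}\|_2$. Hence $\|y_k\|_2\le\|x_0\|_2=\sqrt d$ for all $k$.

Let $A_k=\mathbb E\langle y_k,U_k\rangle$. Then $A_0=d/\sigma_0\ge\lambda_0d$ and $A_N=\mathcal A(f_N)$. The first condition gives
$$A_{k-1}-A_k=\mathbb E\langle y_{k-1},\,U_{k-1}-U_k\rangle .$$

Under isolation, $U_{k-1}-U_k=(\lambda_{k-1}-\lambda_k)X$. Since $y_{k-1}$ is a function of $U_{k-1}$, we may replace $X$ by $D_{\lambda_{k-1}}(U_{k-1})$ inside the expectation. Under distillation, (2.1) and Minkowski's inequality give $\|U_{k-1}-U_k\|_2\le\int_{\lambda_k}^{\lambda_{k-1}}\rho(\lambda)\,\mathrm d\lambda$. In both cases,
$$A_{k-1}-A_k\le\sqrt d\,(\lambda_{k-1}-\lambda_k)\,\rho(\lambda_{k-1}).$$

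Summing over $k$ and using $\sum_k(\lambda_{k-1}-\lambda_k)=\lambda_0$ proves the first bound. All its summands are nonnegative. Keeping those with $k>j$, for which $\rho(\lambda_{k-1})\le\rho(\lambda_j)$, proves the second. ∎

## Appendix B: Proofs in Section 5

We will use the following elementary fact twice.

**Lemma B.1.** *Let $|y|\le1$ and $\beta\ge\sqrt{2\eta}$. At most $2/\beta^2$ pairwise nonadjacent indices satisfy $\langle y,v_i\rangle\ge\beta$.*

*Proof.* For $m$ such indices, $m^2\beta^2\le|\sum_iv_i|^2\le m+m^2\eta$. ∎

### B.1 Proof of Lemma 5.1

**Parameters.** Set $\epsilon=\eta^2/100$ and $t_0=\sqrt{2\log(4/\eta)}$. Choose $b\ge t_0$, depending only on $\eta$, such that
$$\eta\log(5b/\epsilon)\ge\log(20t_0/\epsilon). \tag{B.1}$$
Let $r$ be the largest integer with the parity of $d$ for which
$$H:=r\log(5b/\epsilon)\le\eta^2d/128 .$$
For large $d$ we have $H\ge\eta^2d/256$ and $r\ge c_\eta d$. Put $q=(d-r)/2$, so that $q\ge d/4\ge r$.

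**Features.** Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_q\in\mathbb R^r$, and define the unit vector
$$\phi(\theta)=q^{-1/2}\big(\cos\langle\omega_j,\theta\rangle,\ \sin\langle\omega_j,\theta\rangle\big)_{j\le q}\in\mathbb R^{2q}.$$
With probability at least $1-e^{-q/2}-qe^{-r/2}$, the matrix with rows $\omega_j$ has norm at most $3\sqrt q$ and all $|\omega_j|\le2\sqrt r$. On this event $\phi$ is $3$-Lipschitz.

We have $\langle\phi(\theta),\phi(\theta')\rangle=\kappa(\theta-\theta')$, where
$$\kappa(u)=\frac1q\sum_j\cos\langle\omega_j,u\rangle,\qquad \mathbb E\kappa(u)=e^{-|u|^2/2}.$$
The shell $\{t_0\le|u|\le4b\}$ has an $\epsilon$-net of size at most $(9b/\epsilon)^r\le e^{2H}$. At each net point $\mathbb E\kappa\le\eta/4$, so Hoeffding's inequality gives
$$\mathbb P(\kappa>3\eta/4)\le e^{-q\eta^2/8}\le e^{-4H}.$$
By a union bound, we can fix frequencies for which all these estimates hold. Since $\kappa$ is $3$-Lipschitz and $3\epsilon\le\eta/4$,
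$$\langle\phi(\theta),\phi(\theta')\rangle\le\eta\qquad\text{whenever } t_0\le|\theta-\theta'|\le4b. \tag{B.2}$$

**Generator.** For $(\zeta,\xi)\in\mathbb R^r\times\mathbb R^{2q}$, set
$$G(\zeta,\xi)=(1+\epsilon^2)^{-1/2}\Big(\epsilon\zeta,\ \ \epsilon\xi+\sqrt d\,\phi(b\zeta/\sqrt r)\Big).$$
This map has the form (4.1) with $2q\le d$ units, $|a_j|\le\sqrt{d/q}\le2$ and $|w_j|\le2b$. It satisfies $\mathbb E|G(Z)|^2=d$. Its nonlinear term is $3b\sqrt{d/r}$-Lipschitz. It is inverted by reading $\zeta$ from the first block and subtracting the nonlinear term from the second. Hence $G$ and $G^{-1}$ are $C_\eta$-Lipschitz.

**Code.** Let $(\theta_i)_{i\in I}$ be a maximal $\epsilon$-separated subset of the ball of radius $2b$ in $\mathbb R^r$, and let $v_i=(0,\phi(\theta_i))$. Volume comparison gives $|I|\le(5b/\epsilon)^r=e^H$. By (B.2), adjacent indices satisfy $|\theta_i-\theta_j|<t_0$. By (B.1), each index therefore has at most $(3t_0/\epsilon)^r\le e^{\eta H}$ neighbors.

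**Coupling.** Write $Z=(\zeta,\xi)$, $X=G(Z)$ and $\theta=b\zeta/\sqrt r$. Then $\mathbb P(|\theta|>2b)\le e^{-r/2}$. Set $\theta'=\theta$ if $|\theta|\le2b$. Otherwise, draw $\theta'$ independently from the law of $\theta$ conditioned on that ball. Let $\theta_J$ be a net point nearest to $\theta'$.

The density of $\theta'$ is at most $2(r/(2\pi b^2))^{r/2}$, and an $\epsilon$-ball has volume at most $(2\pi e/r)^{r/2}\epsilon^r$. Using (B.1),
$$\mathbb P(J=i)\le2(2\epsilon/b)^r\le20^re^{-H}\le e^{-(1-\eta)H}.$$
Finally, for large $d$,
$$\|X-\sqrt d\,v_J\|_2\le\big(2\epsilon+3\epsilon+2e^{-r/4}\big)\sqrt d\le6\epsilon\sqrt d\le\eta\sqrt H.$$
The three terms come from replacing $X$ by $\sqrt d\,(0,\phi(\theta))$, rounding to the net, and the event $\theta'\ne\theta$. ∎

### B.2 Proof of Lemma 5.2

Let $U=\lambda X+Z$, with $Z$ independent of $(X,J)$. Let $e(U)$ be the unit vector in the direction of $D_\lambda(U)$, chosen arbitrarily if this vector vanishes. Since
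$$\rho(\lambda)^2=\mathbb E\langle D_\lambda(U),X\rangle\le\rho(\lambda)\,\|\langle e(U),X\rangle_+\|_2,$$
condition (5.1) gives
$$\rho(\lambda)\le\eta\sqrt d+\sqrt d\,\big(2\eta+\mathbb P(S)\big)^{1/2},\qquad S=\{\langle e(U),v_J\rangle\ge\sqrt{2\eta}\}.$$
It suffices to prove $\mathbb P(S)\le2\eta$.

Let $\mathbb Q$ be the law under which $(X,J)$ is unchanged and $U\sim\gamma$ is independent of it. For a fixed unit vector $e$, consider the indices with $\langle e,v_i\rangle\ge\sqrt{2\eta}$. By Lemma B.1, a maximal nonadjacent subset of them has at most $1/\eta$ elements. So there are at most $e^{\eta H}/\eta$ such indices, and
$$\mathbb Q(S)\le\eta^{-1}e^{-(1-2\eta)H}.$$

Under $\mathbb P$,
$$\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\frac{\lambda^2|X|^2}2+\lambda\langle X,Z\rangle .$$
By (5.1) and Markov's inequality, $|X|\le(1+\sqrt\eta)\sqrt d$ with probability at least $1-\eta$. On that event the first term is at most $(1-3\sqrt\eta)H$, and the second has conditional variance at most $2H$. By Chebyshev's inequality, the log-likelihood ratio exceeds $(1-\frac52\sqrt\eta)H$ with probability at most $\eta+8/(\eta H)$. Therefore
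$$\mathbb P(S)\le\eta+\frac8{\eta H}+\eta^{-1}e^{-\sqrt\eta H/2}\le2\eta.\qquad∎$$

### B.3 Proof of Lemma 5.3

Put $t=\sqrt H/8$, $\Delta=e^{\eta H}$ and $M=1024$.

**Step 1: Split the noise.** Let $W\sim\gamma$ be independent of $(Z,J)$, and set $Z_\pm=(Z\pm W)/\sqrt2$. These are independent standard Gaussian vectors, and $Z=(Z_++Z_-)/\sqrt2$.

Outside an event of probability at most $2e^{-H/512}$, we have $|\langle W,v_J\rangle|\le t/2$. In that case $\langle Z,v_J\rangle\ge2t$ implies
$$\langle Z_+,v_J\rangle\ge t\qquad\text{and}\qquad\langle Z_-,v_J\rangle\ge t. \tag{B.3}$$

**Step 2: The first half leaves only small clusters.** Consider the adjacency graph restricted to
$$T=\{i:\langle Z_+,v_i\rangle\ge t\}.$$
We claim that, with probability at least $1-e^{-H}$, each connected component has at most $M\Delta$ indices.

In a larger component, we can select $M$ pairwise nonadjacent indices, each after the first at graph distance two from an earlier one. Indeed, the neighborhoods of the indices selected so far do not cover the component. By connectivity, some uncovered index is adjacent to a covered one, and we select it next.

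The number of such sequences in the whole code is at most $e^H(M\Delta^2)^M\le e^{3H}$, because $2M\eta\le1$ and $H$ is large. For a fixed sequence, the sum $v$ of its vectors has $|v|^2\le M+M^2\eta\le2M$. The sequence lies in $T$ only if $\langle Z_+,v\rangle\ge Mt$, which has probability at most $e^{-Mt^2/4}=e^{-4H}$. A union bound proves the claim.

**Step 3: Apply isoperimetry in the second half.** Fix a value of $Z_+$ for which the claim holds, and let $T_1,T_2,\dots$ be the components. For $w\in\mathbb R^d$, write $z(w)=(Z_++w)/\sqrt2$ and define
$$h_\ell(w)=\max_{i\in T_\ell}\langle w,v_i\rangle,\qquad s_\ell(w)=\max_{i\in T_\ell}\langle g(z(w)),v_i\rangle .$$
With $\chi(x)=\min\{1,(2x-1)_+\}$, set
$$\psi_\ell=\chi(h_\ell/t)\,\chi(s_\ell/\beta).$$
If $\psi_\ell>0$, then $h_\ell>t/2$. A union bound gives
$$\gamma(\psi_\ell>0)\le M\Delta\,e^{-H/512}\le e^{-H/1024}.$$

By the Gaussian isoperimetric inequality [Led96], a set of measure $m\le1/2$ has Gaussian boundary measure at least $c\,m\sqrt{\log(1/m)}$. Applying this to the level sets of $\psi_\ell$ and using the coarea formula,
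$$\int|\nabla\psi_\ell|\,\mathrm d\gamma\ge c\sqrt H\int\psi_\ell\,\mathrm d\gamma. \tag{B.4}$$

**Step 4: Sum over clusters.** Indices in different components are nonadjacent. By Lemma B.1, at each $w$ at most $8/\beta^2$ components have $s_\ell(w)\ge\beta/2$. For every other component, $\psi_\ell$ vanishes near $w$. Hence, almost everywhere,
$$\sum_\ell|\nabla\psi_\ell(w)|\le\frac8{\beta^2}\Big(\frac2t+\frac2\beta\|\nabla g(z(w))\|_{\rm op}\Big). \tag{B.5}$$

If (B.3) holds and $\langle g(Z),v_J\rangle\ge\beta$, then $J\in T$, and its component satisfies $\psi_\ell(Z_-)=1$. The functions $\psi_\ell$ are determined by $Z_+$, which is independent of $Z_-$. So the conditional probability of this event is at most $\sum_\ell\int\psi_\ell\,\mathrm d\gamma$.

Apply (B.4) and (B.5), average over $Z_+$, and add the exceptional events of Steps 1 and 2. The probability in the lemma is then at most
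$$\frac{C}{\beta^3\sqrt H}\Big(\mathcal J(g)+\frac1{\sqrt H}\Big)+3e^{-H/512},$$
which gives the stated bound. ∎

## Appendix C: Remaining Proofs in Section 4

### C.1 Proof of Theorem 4.2

We build a comparison model that runs the empirical flow toward noise and then applies $G$.

The empirical denoiser $\hat D_\lambda$ is smooth and bounded. Its Jacobian is $\lambda$ times a posterior covariance, so it is positive semidefinite. The flow of (2.1) for $\hat p$ is therefore a diffeomorphism that does not decrease distances. Inverting it and rescaling gives maps $\Psi_k$ with
$$(\Psi_k)_\sharp\hat p_k=\gamma,\qquad \mathrm{Lip}(\Psi_k)\le1/\sigma_k .$$

Put $\tau=L/R$. Define $f^\circ_k=\mathrm{id}$ if $\sigma_k\le\tau$, and $f^\circ_k=G\circ\Psi_k$ otherwise. Then $f^\circ\in\mathrm{Lip}(R)$.

Let $\hat m=\int|x|\,\mathrm d\hat p$ and $\Gamma=\tau(\hat m+\sqrt d)$. Using the same data point and noise at both levels,
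$$W_1(\hat p_k,\hat p_{k-1})\le(\alpha_{k-1}-\alpha_k)\hat m+(\sigma_k-\sigma_{k-1})\sqrt d .$$
Since $1-\alpha_k\le\sigma_k$, the levels with $\sigma_k\le\tau$ contribute at most $\Gamma$ in total to $\mathcal L_{\rm W}(f^\circ)$. The same coupling gives $W_1(\hat p_k,\hat p)\le\Gamma$ at those levels.

The first level with $\sigma_k>\tau$, if there is one, contributes at most $\Gamma+W_1(\hat p,G_\sharp\gamma)$. Later levels contribute zero, because both laws equal $G_\sharp\gamma$.

By telescoping, optimality and $\hat p_N=\gamma$,
$$W_1\big((\hat f_N)_\sharp\gamma,p\big)\le\mathcal L_{\rm W}(f^\circ)+W_1(\hat p_0,p)\le3\Gamma+W_1(G_\sharp\gamma,p)+2W_1(\hat p,p).$$
We have $\mathbb E\Gamma\le2\tau\sqrt d$. For $d\ge3$, [Lei20, Theorem 3.1] gives $\mathbb E\,W_1(\hat p,p)\le C\|X\|_2\,n^{-1/d}$, with $C$ independent of $d$. Taking expectations finishes the proof. ∎

### C.2 Proof of Corollary 4.1

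Let $K=\lfloor c_\delta^2d/4\rfloor$, and choose $c'_\delta$ small enough that $|w_j|^2\le K/6$. For a function $h$ with Hermite components $h_\ell$, we have $\mathbb E|\nabla h(Z)|^2=\sum_\ell\ell\,\|h_\ell(Z)\|_2^2$.

The degree-$\ell$ component of $e^{\mathrm i\langle w,z\rangle}$ has squared norm $e^{-\mu}\mu^\ell/\ell!$, where $\mu=|w|^2$. By the Poisson tail bound, the part of each cosine unit above degree $K$ has gradient energy at most
$$\sum_{\ell>K}\ell\,e^{-\mu}\frac{\mu^\ell}{\ell!}\le\mu\Big(\frac{e\mu}K\Big)^K\le K2^{-K}.$$
Since $\|f_N(Z)\|_2^2\le d$, the part of $f_N$ of degree at most $K$ has gradient energy at most $Kd$.

The operator norm is bounded by the Frobenius norm, so Theorem 4.1(a) gives
$$c_\delta d<\mathcal J(f_N)\le\sqrt{Kd}+\sqrt K\,2^{-K/2}\sum_j|a_j| .$$
As $\sqrt{Kd}\le c_\delta d/2$, we obtain $\sum_j|a_j|\ge2^{K/2}$. This is at least $e^{c'_\delta d}$ after decreasing $c'_\delta$. ∎
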